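# Near-Optimal Team Control with Mean-Field Sharing and Non-Identical Control Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ finite-state subsystems that are coupled through their mean-field. Each controller sees its current local state and the history of the mean-field. The dynamic program of Arabneydi and Mahajan for this model is optimal among strategies in which all controllers use the same law. We remove that restriction under three assumptions: the per-step cost is exchangeable and lies in $[0,1]$; the initial and transition probabilities are bounded away from zero; and, for a fixed mean-field, the cost is $O(\sqrt n)$-Lipschitz in the empirical state-action distribution. The dependence on the mean-field itself is arbitrary. For $n\ge\varepsilon^{-C}$ and horizon $T$, we give a dynamic program whose state is the mean-field together with a memory taking at most $\exp(\varepsilon^{-C})$ values, independently of $n$ and $T$. Combined with a linear filter, it yields a strategy within $\varepsilon T^2$ of the optimum over all strategies. Thus the state space remains time-invariant and has the same order in $n$ as for identical laws. The result extends to discounted cost. An example shows that, under our assumptions, the optimum can differ by a constant from both the best identical-law cost and the centralized cost.

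## I. Introduction

### A. Motivation

Large teams are usually made tractable by giving every controller the same control law. Under this restriction, Arabneydi and Mahajan [1, Theorem 1] used the common information approach [2] to show that the mean-field is an information state for teams with mean-field sharing. Its size is time-invariant and polynomial in the number of controllers. They also showed that the restriction can be costly.

Later work studies when the restriction becomes harmless in the limit. For continuous data that are fixed as $n$ grows, the centralized problem converges to a mean-field control problem [3], and identical randomized laws are asymptotically optimal [4]. See [5] for heterogeneous subteams, and [6] for a $1/\sqrt n$ certainty-equivalence bound under Lipschitz assumptions. These results do not cover thresholds or tracking tolerances on the scale $1/\sqrt n$ of the fluctuations, which the model of [1] allows. Another line of work counts how many agents follow each local policy. This solves symmetric decentralized POMDPs in time polynomial in $n$ for a fixed horizon and fixed observation sets [7], but the degree of the polynomial grows with the horizon.

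In this paper we allow non-identical laws and keep a time-invariant state space of the same order in $n$ as in [1]. The main observation is that the coordinator can steer the conditional *mean* of the state-action counts precisely, within a range set by a coarse record of recent prescriptions. The same record determines their conditional *covariance* up to a small error.

Several ingredients have precedents. Gaussian approximations and Kalman filters for aggregate counts of identical chains appear in [8], [9]. Gaussian models are used for centralized restless bandits in [10], and central limit approximations give approximation schemes for anonymous games [11]. Our error accounting is that of approximate information states [12]. We also use the Fourier method for conditional limit theorems [13] and the Combes–Thomas argument [14].

Section II presents the main results, Section III treats the infinite horizon, and Section IV gives an example. The longer proofs are in the appendices.

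### B. Notation

We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{TV}$ for total variation distance. For a distribution $p$ and a kernel $\gamma$, let $(p\otimes\gamma)(x,u)=p(x)\gamma(u|x)$. For laws of random vectors,
$$\operatorname{dist}(Y,Y')=\inf_{\text{couplings}}\mathbb E\min\{1,\|Y-Y'\|\}.$$
This is a metric and is at most $\mathrm{TV}$.

Positive constants $c,C$ may change from line to line. They depend only on $|\mathcal X|$, $|\mathcal U|$ and the parameters $\delta,\Lambda$ below. The symbol $\tilde O$ also hides a fixed power of $\log n$. Running times count arithmetic operations, comparisons and square roots.

### C. Problem Formulation

*1) System dynamics.* Subsystem $i\in\{1,\dots,n\}$ has state $X^i_t\in\mathcal X=\{1,\dots,k\}$, with $k\ge2$, and action $U^i_t$ in a finite set $\mathcal U$. Put $q=k|\mathcal U|$ and
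$$Z_t=\operatorname{avg}_i\delta_{X^i_t},\qquad M_t=\operatorname{avg}_i\delta_{(X^i_t,U^i_t)}.$$
Let $\mathcal M_n$ be the set of values of the mean-field $Z_t$. Let $\mathcal F(z)$ be the set of values of $M_t$ with state marginal $z$.

The initial states are i.i.d. with law $P_X$. Given the past, the next states are independent, and $X^i_{t+1}$ has law $P_t(\cdot|X^i_t,U^i_t,Z_t)$. Hence the law of $Z_{t+1}$ given the past and the current actions depends only on $M_t$.

*2) Information structure.* As in [1], controller $i$ knows $(Z_{1:t},X^i_t)$. It chooses
$$U^i_t\sim g^i_t(\cdot\,|Z_{1:t},X^i_t),$$
with any randomization independent across controllers and times. **The laws $g^i_t$ may depend on $i$.** Fixing the random seeds shows that every strategy is matched or improved by a pure one.

*3) Cost structure.* The performance of a strategy is $J(\mathbf g)=\mathbb E^{\mathbf g}\sum_{t=1}^T\ell_t$.

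**Assumption 1.** The per-step cost is exchangeable and normalized, that is, $\ell_t=\ell_t(M_t)\in[0,1]$.

**Assumption 2.** There are $\delta>0$ and $\Lambda<\infty$ such that:

(a) $P_X(y)\ge\delta$ and $P_t(y|x,u,z)\ge\delta$ for all arguments;

(b) $|\ell_t(m)-\ell_t(m')|\le\Lambda\sqrt n\,\|m-m'\|$ whenever $m,m'\in\mathcal F(z)$ for the same $z$.

The functions $P_t$ and $\ell_t$ may depend on $n$.

*4) Optimization problem.*

**Problem 1.** Compute $J^*=\min_{\mathbf g}J(\mathbf g)$ over all strategies, and find a strategy that attains it.

### D. Salient Features of the Model

With identical laws, replacing a cost by its average over permutations does not change $J$. So Assumption 1 is no restriction in [1]. With non-identical laws some such assumption is needed, since minimizing an arbitrary function on $\mathcal U^n$ takes $|\mathcal U|^n$ evaluations.

Assumption 2 is additional to [1]. It imposes no continuity in $z$. Part (b) holds for every cost of the form $c_0(Z_t)+\operatorname{avg}_i c_1(X^i_t,U^i_t,Z_t)$ with $c_1$ bounded uniformly in $n$. It also holds for saturated tracking costs such as $\min\{1,\sqrt n\|M_t-m_{\rm ref}\|\}$. After scaling its cost, the numerical smart-grid example of [1] satisfies both assumptions with $\delta=0.05$.

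Once the laws differ, the posterior of the joint state is no longer uniform over the configurations with a given mean-field. That uniformity is the basis of the proof in [1].

### E. Contributions

1. Under Assumption 1, we give an exact dynamic program for Problem 1 that is polynomial in $n$ for fixed $T$ (Theorem 1). It combines the ideas of [2] and [7] and serves as a baseline. Our bound on its degree is exponential in $T$.
2. Under Assumptions 1 and 2, and for $n\ge\varepsilon^{-C}$, we give a dynamic program with $O_\varepsilon(n^{k-1})$ states for every horizon. It solves Problem 1 to within $\varepsilon T^2$ (Theorem 2). This is the main result.
3. Under the same assumptions, we obtain an approximation scheme for all $n$ whose degree in $n$ depends on neither the horizon nor the accuracy (Corollary 1). We also extend Theorem 2 to discounted cost (Theorem 3).

## II. Main Results

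We proceed in three steps. Step 1 introduces a coordinator that sends a separate prescription to each controller. Step 2 shows that its uncertainty about $M_t$ is approximately Gaussian. Step 3 compresses its history into a finite memory.

### A. Step 1: An Equivalent Centralized System

Following [2], a strategy is the same as a rule by which a coordinator, observing $Z_{1:t}$, selects the *prescriptions* $\gamma^i_t(u|x)=g^i_t(u|Z_{1:t},x)$. Pure prescriptions form the finite set $\mathcal G=\mathcal U^{\mathcal X}$.

To give all time windows the same length, we add fictitious times $s\le0$. At these times the states are i.i.d. with law $P_X$, every row of $P_s$ equals $P_X$, and all controllers use one fixed pure prescription. The controllers observe nothing at these times.

A strategy and a mean-field history determine all prescriptions up to the current time. The *reference chain* of subsystem $i$ is the Markov chain
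$$\upsilon^i_s\sim\gamma^i_s(\cdot|\xi^i_s),\qquad \xi^i_{s+1}\sim P_s(\cdot|\xi^i_s,\upsilon^i_s,z_s),$$
in which that history is held fixed.

**Lemma 1.** *Fix a strategy and $r<t$, and condition on $\mathbf X_{\le r}$. On the set of trajectories with a given mean-field $z_{r+1:t}$, the law of $(\mathbf X_{r+1:t},\mathbf U_t)$ agrees with that of $n$ independent reference chains started at $X^1_r,\dots,X^n_r$.*

*Proof.* On this set, both laws assign to a trajectory the same product of factors $\gamma^i_s(u^i_s|x^i_s)$ and $P_s(x^i_{s+1}|x^i_s,u^i_s,z_s)$. Sum over the actions before time $t$. ∎

For a pure strategy, let $\nu_t$ be the empirical distribution of the words $(\gamma^i_1,\dots,\gamma^i_t)\in\mathcal G^t$.

**Theorem 1.** *Under Assumption 1, $(Z_{1:t},\nu_{t-1})$ is an information state for Problem 1. An optimal strategy is obtained from $V^{\rm ex}_{T+1}=0$ and*
$$V^{\rm ex}_t(z_{1:t},\nu_{t-1})=\min_{\nu_t}\mathbb E\big[\ell_t(M_t)+V^{\rm ex}_{t+1}(Z_{1:t+1},\nu_t)\,\big|\,z_{1:t},\nu_t\big],$$
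*where $\nu_t$ ranges over the empirical distributions that extend $\nu_{t-1}$. The computation takes $(n+1)^{C^T}$ operations.*

*Proof.* By Lemma 1, $\mathbb P(Z_{1:t}=z_{1:t},M_t=m)$ is the coefficient of $\prod_{s,x}y_{s,x}^{nz_s(x)}\prod_{x,u}v_{x,u}^{nm(x,u)}$ in
$$\prod_{\gamma\in\mathcal G^t}\Big(\mathbb E^{\gamma}\big[y_{1,\xi_1}\cdots y_{t,\xi_t}\,v_{\xi_t,\upsilon_t}\big]\Big)^{n\nu_t(\gamma)}.$$
Thus the law of $(M_t,Z_{t+1})$ given $z_{1:t}$ depends on the strategy only through $\nu_t$. Every extension $\nu_t$ can be realized by assigning last letters in order of index within each word class. Backward induction over histories of positive probability proves optimality. The polynomial has at most $(n+1)^{kt+q}$ coefficients, and there are at most $(n+1)^{|\mathcal G|^t}$ choices of $\nu_t$. ∎

Restricting $\nu_t$ to point masses gives the problem of [1]. From now on, Assumptions 1 and 2 are in force.

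### B. Step 2: A Gaussian Description of the Coordinator's Uncertainty

A *family* is a finite collection of chains $(\xi_s,\upsilon_s)$, with weights summing to one. Each chain starts at time $t-L$ from an arbitrary law and uses kernels with entries at least $\delta$. For each member define
$$A=(\mathbb 1\{\xi_s=x\})_{t-L<s\le t,\ x<k},\qquad B=(\mathbb 1\{\xi_t=x,\upsilon_t=u\})_{x,u}.$$
With $\operatorname{avg}$ denoting the weighted average over members, put
$$\bar A=\operatorname{avg}\mathbb EA,\quad b=\operatorname{avg}\mathbb EB,\quad K=\operatorname{avg}\operatorname{Cov}(A),\quad R=\operatorname{avg}\operatorname{Cov}(B,A).$$
The *regression mean* and *residual covariance* of the family are
$$m(\zeta)=b+RK^{-1}(\zeta-\bar A),\qquad \Sigma=\operatorname{avg}\operatorname{Cov}(B)-RK^{-1}R^\top .$$
We divide $A$ into blocks according to the time $s$.

**Lemma 2.** *There is a constant $\theta\in(1-\delta,1)$ such that the following hold for all window lengths.*

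*(a) $cI\preceq K\preceq CI$. For each member and each function $Y$ of $(\xi_t,\upsilon_t)$ with $|Y|\le1$, block $s$ of $\operatorname{Cov}(Y,A)K^{-1}$ has norm at most $C\theta^{t-s}$.*

*(b) Suppose two families have windows of length at least $j\ge1$. Suppose their members can be coupled so that the laws of $(\xi_{t-j+1:t},\upsilon_t)$ are at average TV distance at most $e$. Then $\mathrm{TV}(b,b')\le e$ and $\|\Sigma-\Sigma'\|\le C(e+\theta^j)$.*

*(c) If two families differ only in their initial laws, then $\|\Sigma-\Sigma'\|\le C\theta^{L/2}$, and $\|m(\zeta)-m'(\zeta)\|\le CL^2\theta^L$ for every $\zeta$ with entries in $[0,1]$.*

*Proof.* See Appendix I. ∎

We now define the filter. Set $L=\lceil\log^2n\rceil$. Let $p^i_s=P_X$ for $s\le1$, and
$$p^i_{s+1}(y)=\sum_{x,u}(p^i_s\otimes\gamma^i_s)(x,u)\,P_s(y|x,u,Z_s).$$
The *filter family* at time $t$ consists of the $n$ reference chains, with equal weights and initial laws $p^i_{t-L}$. Write $\Sigma_t$ for its residual covariance. With $\zeta_t=(Z_s(x))_{t-L<s\le t,\,x<k}$, define
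$$\pi^i_t(x)=p^i_t(x)+\operatorname{Cov}(\mathbb 1\{\xi^i_t=x\},A^i)\,K^{-1}(\zeta_t-\bar A).$$

Coordinates at fictitious times are uncorrelated with the others, so they receive coefficient zero. Thus $\pi^i_t$ is computed from $Z_{1:t}$ and the prescriptions *before* time $t$. Its entries sum to one. For $x<k$, the average of the covariances above is a row of $K$. Also, $\operatorname{Cov}(B^i(x,u),A^i)=\gamma^i_t(u|x)\operatorname{Cov}(\mathbb 1\{\xi^i_t=x\},A^i)$. Therefore
$$\operatorname{avg}_i\pi^i_t=Z_t,\qquad m_t:=m(\zeta_t)=\operatorname{avg}_i\pi^i_t\otimes\gamma^i_t. \tag{1}$$

Let $\mathcal H_t$ be the $\sigma$-field generated by $Z_{\le t}$ and $\mathbf X_{\le t-L}$.

**Lemma 3.** *Let $n\ge C$. For every strategy and every $t$, there is an event $E_t\in\mathcal H_t$ of probability at least $1-1/n$ on which*
$$\max_i\|\pi^i_t-p^i_t\|_1\le n^{-1/3} \tag{2}$$
*and*
$$\operatorname{dist}\big(\operatorname{Law}(\sqrt n(M_t-m_t)\mid\mathcal H_t),\ \mathcal N(0,\Sigma_t)\big)\le Cn^{-1/(50q)}.$$

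*Proof.* See Appendix II. ∎

The next lemma explains why no continuity in the mean-field is needed.

**Lemma 4.** *For $m,m'\in\mathcal F(z)$, the laws of $Z_{t+1}$ given $M_t=m$ and given $M_t=m'$ are at TV distance at most $C\sqrt n\|m-m'\|$.*

*Proof.* We can pass from $m$ to $m'$ by changing the actions of $n\,\mathrm{TV}(m,m')$ subsystems. It suffices to show that moving one subsystem's next state from $y$ to $y'$ changes the law of $Z_{t+1}$ by at most $(2\delta n)^{-1/2}$.

Represent each other transition as a mixture that, with probability $2\delta$, is uniform on $\{y,y'\}$. Condition on the set of subsystems using this component, of size $H\sim\mathrm{Bin}(n-1,2\delta)$, and on all remaining transitions. The distance between $\mathrm{Bin}(H,\frac12)$ and its unit shift equals its largest atom, which is at most $(H+1)^{-1/2}$. Finally, $\mathbb E(H+1)^{-1}\le(2\delta n)^{-1}$, and Jensen's inequality applies. ∎

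### C. Step 3: An Approximate Information State and Dynamic Program

Fix a resolution $h\in(0,\frac12]$, and put
$$w=2\lceil\log h/\log\theta\rceil,\qquad \eta=h/w.$$
Choose an $\eta$-net $\mathcal A$, in TV, of the distributions on $\mathcal G^{w+1}$, containing the point masses. Choose an $\eta$-net $\mathcal P$, in maximal row TV, of the kernels from $\mathcal X\times\mathcal U$ to $\mathcal X$ with entries at least $\delta$. Write $\langle\cdot\rangle$ for rounding to these nets.

*Memory.* The memory space is $\mathcal S=\mathcal A\times\mathcal P^w$. Since $w\le C\log(1/h)$, grid nets give
$$|\mathcal S|\le(C/\eta)^{|\mathcal G|^{w+1}+wkq}\le\exp(h^{-C}).$$
The memory $\sigma_t$ stores the previous choice $a_{t-1}\in\mathcal A$ and the rounded kernels $\langle P_s(\cdot|\cdot,\cdot,Z_s)\rangle$ for $t-w\le s<t$. After a choice $a$ at mean-field $z$, the new memory $\sigma'$ stores $a$, drops the oldest kernel, and appends $\langle P_t(\cdot|\cdot,\cdot,z)\rangle$. The initial memory $\sigma_1$ records the fictitious prescriptions and kernels.

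*Actions.* The *nominal family* of $(\sigma,a)$ has one member for each word in $\mathcal G^{w+1}$, weighted by $a$. This member starts in state 1 at time $t-w$, follows its word, and uses the kernels stored in $\sigma$. Let $b(\sigma,a)$ and $\Sigma(\sigma,a)$ be the corresponding quantities, and let $\Gamma(\sigma,a)$ be a Cholesky factor of $\Sigma(\sigma,a)$.

Write $a^-$ and $a^+$ for the laws of the first and the last $w$ letters under $a$. If $\sigma$ stores $a_{\rm old}$, call $(a,m)\in\mathcal A\times\mathcal F(z)$ *admissible* at $(z,\sigma)$ when
$$\mathrm{TV}(a^-,a_{\rm old}^+)\le2\eta,\qquad \mathrm{TV}(m,b(\sigma,a))\le5h. \tag{3}$$

*Dynamic program.* Let $W\in\mathbb R^q$ have independent standardized $\mathrm{Bin}(\lceil h^{-2}\rceil,\frac12)$ coordinates. By the Berry–Esseen theorem in Wasserstein distance, $\operatorname{dist}(W,\mathcal N(0,I))\le Ch$. Let $[v]_z$ be a point of $\mathcal F(z)$ nearest to $v$. Set $V_{T+1}=0$ and define
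$$\Phi_t(m,\sigma')=\ell_t(m)+\mathbb E[V_{t+1}(Z_{t+1},\sigma')\mid M_t=m],$$
$$Q_t(z,\sigma,a,m)=\mathbb E\,\Phi_t\big([\,m+\Gamma(\sigma,a)W/\sqrt n\,]_z,\ \sigma'\big),$$
$$V_t(z,\sigma)=\min_{(a,m)\text{ admissible}}Q_t(z,\sigma,a,m). \tag{4}$$
If no pair is admissible, set $V_t(z,\sigma)=T-t+1$. In all cases $0\le V_t\le T-t+1$.

*The strategy $\hat{\mathbf g}$.* Each controller carries a label in $\mathcal G^{w+1}$, initially the fictitious word. At time $t$, let $(a_t,m^*_t)$ minimize (4) at $(Z_t,\sigma_t)$. If no pair is admissible, act arbitrarily from then on. Otherwise perform two operations, breaking ties deterministically.

1. **Relabel.** Choose an empirical distribution of $n$ labels within $\eta$ of $a_t$. By (3), these labels can be assigned so that, for all but $4\eta n$ controllers, the first $w$ letters of the new label equal the last $w$ letters of the old one. Let $\bar\gamma^i_t$ be the last letter of the new label. Define $\bar p^i_t$ by the same recursion as $p^i_t$, with $\bar\gamma$ in place of $\gamma$. Put $\bar\mu_t=\operatorname{avg}_i\bar p^i_t\otimes\bar\gamma^i_t$.

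2. **Correct the mean.** If (2) fails, use $\gamma^i_t=\bar\gamma^i_t$. Otherwise each $\pi^i_t$ is a positive probability vector, provided $n^{-1/3}<\delta$. Let $\kappa=\min\{1,m^*_t/\bar\mu_t\}$ entrywise, with $\kappa=1$ where $\bar\mu_t=0$. Define
$$c^i(x,u)=\min\{\pi^i_t(x),\bar p^i_t(x)\}\,\bar\gamma^i_t(u|x)\,\kappa(x,u),\qquad r^i(x)=\pi^i_t(x)-\sum_uc^i(x,u).$$
Then $r^i\ge0$ and $\operatorname{avg}_ic^i\le m^*_t$. Let $f(\cdot|x)$ be the distribution proportional to $(m^*_t-\operatorname{avg}_ic^i)(x,\cdot)$, chosen arbitrarily if this row vanishes. Use
$$\gamma^i_t(u|x)=\frac{c^i(x,u)+r^i(x)f(u|x)}{\pi^i_t(x)}.$$

By (1), $\operatorname{avg}_ir^i(x)=\sum_u(m^*_t-\operatorname{avg}_ic^i)(x,u)$. Hence, whenever (2) holds, the correction gives exactly
$$m_t=m^*_t. \tag{5}$$

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $c,C$, depending only on $k,|\mathcal U|,\delta,\Lambda$, with the following property. Let $\varepsilon\in(0,\frac12]$, $h=c\varepsilon^3$ and $n\ge\varepsilon^{-C}$. Then, for every horizon $T$,*
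$$|J^*-\mathbb EV_1(Z_1,\sigma_1)|\le\varepsilon T^2,\qquad J(\hat{\mathbf g})\le J^*+\varepsilon T^2 .$$
*The state space of (4) is $\mathcal M_n\times\mathcal S$, where $\mathcal S$ does not depend on $n$, $t$ or $T$, and $|\mathcal S|\le\exp(\varepsilon^{-C})$. Solving (4) takes at most $T\exp(\varepsilon^{-C})\,n^{2q}$ operations. Running $\hat{\mathbf g}$ takes $O(n\log^4n)$ operations per step.*

*Proof outline.* Rounding the prescriptions of any pure strategy gives admissible pairs with high probability. Lemmas 2–4 then show that (4) is approximately a lower bound. Conversely, (5) matches the means, and the corrections do not accumulate, so $\hat{\mathbf g}$ also nearly matches the covariances. The full proof is in Appendix III. ∎

**Corollary 1.** *Under Assumptions 1 and 2:*

*(a) for large $n$, a dynamic program with $n^{k-1+o(1)}$ states gives loss at most $T^2(\log n)^{-c}$;*

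*(b) for every $n$ and $\varepsilon\in(0,\frac12]$, a strategy of cost at most $J^*+\varepsilon$ can be computed in $\exp((T/\varepsilon)^C)\,n^{2q}$ operations.*

*Proof.* For (a), take $\varepsilon=(\log n)^{-1/(2C)}$ in Theorem 2. For (b), apply Theorem 2 with accuracy $\varepsilon/T^2$. If $n<(T^2/\varepsilon)^C$, instead solve the coordinator's decision tree exactly. It has at most $(|\mathcal G|^n(n+1)^k)^T$ leaves, with posteriors on $k^n$ points, so this takes $\exp(O(nT))$ operations. ∎

**Remark 1.** The pair $(Z_t,\sigma_t)$ is the state for planning. Execution also uses the labels and the filter, whose storage does not grow with $t$. All of these are functions of $Z_{1:t}$, so every controller can compute them without further communication.

## III. Generalization to the Infinite Horizon

Suppose the dynamics and cost are time-invariant, and let $J(\mathbf g)=\mathbb E\sum_{t\ge1}\beta^{t-1}\ell(M_t)$ with $\beta\in(0,1)$. In (4), replace $V_{t+1}$ by $\beta V$, and assign the value $1/(1-\beta)$ when no pair is admissible. The resulting operator is a $\beta$-contraction on functions from $\mathcal M_n\times\mathcal S$ to $[0,1/(1-\beta)]$. Define $\hat{\mathbf g}$ from its fixed point $V$.

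**Theorem 3.** *Under Assumptions 1 and 2, for $\varepsilon\in(0,\frac12]$, $h=c\varepsilon^3$ and $n\ge\varepsilon^{-C}$,*
$$|J^*-\mathbb EV(Z_1,\sigma_1)|\le\frac{\varepsilon}{(1-\beta)^2},\qquad J(\hat{\mathbf g})\le J^*+\frac{\varepsilon}{(1-\beta)^2}.$$
*The constants and the set $\mathcal S$ do not depend on $\beta$.*

*Proof.* The estimates in Appendix III are uniform in $t$. The horizon enters the one-step errors only as a bound on the value function, which is now $1/(1-\beta)$. Sum the one-step inequalities with weights $\beta^{t-1}$. The terminal term vanishes because $V$ is bounded. ∎

## IV. An Example

Let $\mathcal X=\mathcal U=\{1,2\}$, $T=2$, and let $P_X$ be uniform. The next state equals the action with probability $0.99$. Set $\ell_1=0$ and
$$\ell_2(M_2)=\begin{cases}1,&Z_2(1)<0.49,\\ \min\{1,\sqrt n\,|M_2(1,1)-\tfrac14|\},&\text{otherwise.}\end{cases}$$
Thus about half of the devices or more should be available (state 1), and a quarter of all devices should be both available and running (action 1). The assumptions hold with $\delta=0.01$ and $\Lambda=1$. Let $N$ be standard normal.

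*Identical laws.* Even with randomization, $nM_2(1,1)$ is binomial given $Z_{1:2}$. Suppose $Z_2(1)\ge0.49$. The cost tends to one unless the mean is $n/4+o(n)$, in which case the variance is at least $(6/49-o(1))n$. Shifting a centered Gaussian only increases the expected cost. So every such strategy costs at least $\mathbb E\min\{1,0.349|N|\}-o(1)>0.27$ for large $n$.

*Non-identical laws.* Use action 1 for the first $\lfloor n/2\rfloor$ devices at time 1, and for the first $\lfloor n/3.96\rfloor$ devices at time 2. Use action 2 otherwise. Then $nM_2(1,1)$ has mean $n/4+O(1)$ and variance at most $0.0025n$. Hence $J^*\le0.05+o(1)$.

*Centralized control.* A centralized controller can count the available devices exactly and has cost $o(1)$. In contrast, $J^*\ge c$ for large $n$.

To see this, fix a pure strategy, $\mathbf X_1$, and a value $z$ of $Z_2$ with $z(1)\ge0.49$. Let $I$ be the devices told to run if available. If $I$ or its complement has fewer than $n/5$ members, the cost is one. Otherwise, form $\lfloor n/5\rfloor$ disjoint pairs, each with one member in $I$ and one outside. Except with probability $e^{-cn}$, at least $cn$ pairs have unequal states at time 2.

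Condition on the pair sums and the unpaired states, which determine $Z_2$. Then $nM_2(1,1)$ is a constant plus at least $cn$ independent Bernoulli variables with parameters bounded away from 0 and 1. The Berry–Esseen theorem gives a conditional cost of at least $c$. The exceptional probabilities sum to $o(1)$ over the at most $n+1$ values of $z$.

*The mean-field is not an information state.* Under the non-identical strategy above, some value $z$ with $z(1)\to\frac12$ has cost-to-go at most $0.05+o(1)$. Suppose instead that this same $z$ is reached by using $U^i_1=X^i_1$. Then $\mathbf X_2$ is exchangeable, so the count in any set $I$ is hypergeometric. Its mean is near $n/4$ only if $|I|\sim n/2$, and then its variance is asymptotic to $n/16$. The cost-to-go is therefore at least $\mathbb E\min\{1,|N|/4\}-o(1)>0.19$ for large $n$.

Theorem 2 approximates $J^*$ here to any fixed accuracy for large $n$, although neither identical laws nor the centralized relaxation does.

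## V. Conclusion

For bounded exchangeable costs satisfying Assumption 2(b), and uniformly positive initial and transition probabilities, identical control laws are not needed for a time-invariant, near-optimal dynamic program. It suffices to add to the mean-field a finite memory whose size is independent of the population and the horizon.

Theorem 2 is approximate, and its constants are too large for us to claim a practical algorithm. We do not know whether the exponential dependence on the accuracy, or the positivity assumption, can be removed. Controllers that recall past local states, and noisy observation of the mean-field, are not covered.

## Appendix I: Proof of Lemma 2

Put $\rho=1-\delta$ and $r=t-L$. Every transition contracts TV by at least the factor $\rho$. Hence $\|K_{ss'}\|\le C\rho^{|s-s'|}$, and block $s$ of $\operatorname{Cov}(Y,A)$ has norm at most $C\rho^{t-s}$. In particular, $K\preceq CI$.

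**(a)** Given all the other states of a chain, $\xi_s$ takes each value with probability at least $\delta^2$. Write $y\cdot A=\sum_sy_s(\xi_s)$, where $y_s(k)=0$. Given the starting state and the states at odd times, the states at even times in the window are independent. Therefore
$$\operatorname{Var}(y\cdot A)\ge c\sum_{s\text{ even}}\|y_s\|^2 .$$
The same holds for odd times. Thus $K\succeq c_0I$ for a constant $c_0>0$.

Let $D$ multiply block $s$ by $e^{\alpha s}$. Bounding block row and column sums gives
$$\|DKD^{-1}-K\|\le C\sum_{j\in\mathbb Z}\rho^{|j|}|e^{\alpha j}-1|\le c_0/2$$
whenever $|\alpha|\le\alpha_0$, for a constant $\alpha_0>0$. Hence $\|DK^{-1}D^{-1}\|\le2/c_0$. Taking $\alpha=\pm\alpha_0$ yields $\|(K^{-1})_{ss'}\|\le Ce^{-\alpha_0|s-s'|}$. Multiplying the two decay estimates proves (a) for any fixed $\theta\in(\max\{\sqrt\rho,e^{-\alpha_0}\},1)$.

**(b)** Splitting members into copies changes none of the averages, so we may assume the two families have the same weights. The bound on $b$ is immediate. For a unit vector $v$,
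$$v^\top\Sigma v=\min_y\operatorname{avg}\operatorname{Var}(v\cdot B-y\cdot A).$$
By (a), the minimizer $y=K^{-1}R^\top v$ satisfies $\|y_s\|\le C\theta^{t-s}$. Let $y'$ retain only its last $j$ blocks. The variables $v\cdot B-y\cdot A$ and $v\cdot B-y'\cdot A$ are bounded by $C$ and differ by at most $C\theta^j$. The second depends only on $(\xi_{t-j+1:t},\upsilon_t)$. Using $y'$ in the minimization for the other family gives
$$v^\top\Sigma'v\le v^\top\Sigma v+C(e+\theta^j).$$
Now exchange the two families.

**(c)** The laws from time $s$ onward differ by at most $\rho^{s-r}$. The covariance bound follows from (b) with $j=\lceil L/2\rceil$. We also have $\|b-b'\|\le C\rho^L$ and $\|\bar A_s-\bar A'_s\|\le C\rho^{s-r}$. Combining forgetting with the decay of covariances gives
$$\|R_s-R'_s\|\le C\min\{\rho^{t-s},\rho^{s-r}\}\le C\theta^L,$$
$$\|K_{ss'}-K'_{ss'}\|\le C\min\{\rho^{|s-s'|},\rho^{\min(s,s')-r}\}\le C\theta^{s-r}.$$
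For $H=RK^{-1}$, part (a) gives $\|H_s\|\le C\theta^{t-s}$. The identity
$$H-H'=\big(R-R'+H(K'-K)\big)(K')^{-1}$$
therefore gives $\|H-H'\|\le CL^{3/2}\theta^L$. Finally, $\|H(\bar A-\bar A')\|\le CL\theta^L$ and $\|\zeta-\bar A'\|\le C\sqrt L$. These estimates prove the bound on the regression means. ∎

## Appendix II: Proof of Lemma 3

Put $r=t-L$ and $d=(k-1)L$, and condition on $\mathbf X_{\le r}$. Until the last step, $\bar A,b,K,R,\Sigma$ and $m(\cdot)$ refer to the reference chains started at $X^i_r$. We take $n$ larger than a constant throughout.

**1) The good event.** Let $E_t=\{\|\zeta_t-\bar A\|_\infty\le L/\sqrt n\}$. Fix a mean-field path on the window that violates this inequality. By Lemma 1 and Hoeffding's inequality, that path has probability at most $2e^{-2L^2}$. There are at most $(n+1)^{kL}$ paths, so $\mathbb P(E_t^c)\le1/n$.

Now fix a path in $E_t$, and write $\zeta=\zeta_t$. By Lemma 1, the conditional law of $M_t$ is the law of $\operatorname{avg}_iB^i$ given $\sum_iA^i=n\zeta$, for independent chains.

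**2) Tilting.** Tilt each chain by a density proportional to $e^{\lambda\cdot A^i}$. This leaves the conditional law unchanged. For $\|\lambda\|\le d^{-1/2}$, the densities lie between $\exp(-1)$ and $\exp(1)$. On this ball, the function
$$\lambda\mapsto\operatorname{avg}_i\log\mathbb Ee^{\lambda\cdot A^i}-\lambda\cdot\zeta$$
therefore has Hessian at least $cI$. Its gradient at zero is $\bar A-\zeta=\tilde O(n^{-1/2})$. So it has an interior minimizer $\lambda=\tilde O(n^{-1/2})$, at which $\operatorname{avg}_i\mathbb E_\lambda A^i=\zeta$.

Let $b_\lambda=\operatorname{avg}_i\mathbb E_\lambda B^i$. Taylor expansion gives
$$\zeta-\bar A=K\lambda+\tilde O(1/n),\qquad b_\lambda-b=R\lambda+\tilde O(1/n).$$
Hence $b_\lambda=m(\zeta)+\tilde O(1/n)$. Tilting changes $\Omega=\operatorname{avg}_i\operatorname{Cov}((A^i,B^i))$ by $\tilde O(n^{-1/2})$.

**3) Fourier inversion.** Let $\chi(\alpha,\varphi)$ be the tilted characteristic function of
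$$n^{-1/2}\Big(\sum_iA^i-n\zeta,\ \sum_iB^i-nb_\lambda\Big).$$
The conditional characteristic function of $Y=\sqrt n(M_t-b_\lambda)$ is $I(\varphi)/I(0)$, where
$$I(\varphi)=\int_{[-\pi\sqrt n,\pi\sqrt n]^d}\chi(\alpha,\varphi)\,d\alpha .$$
Fix $\|\varphi\|\le n^{1/24}$, and write $v=(\alpha,\varphi)$.

If $\|\alpha\|_\infty\le n^{1/20}$, expand the logarithm of each factor of $\chi$ to second order. The total remainder is $\tilde O(n^{3/20-1/2})$. Therefore
$$\chi(v)=e^{-v^\top\Omega v/2}\big(1+O(n^{-1/3})\big).$$

If $\|\alpha\|_\infty>n^{1/20}$, choose a coordinate $(s,x)$ attaining this norm. In one tilted chain, condition on all states except $\xi_s$. The values $x$ and $k$ each have conditional probability at least $c$. Since $\|\alpha\|_\infty\ge4\|\varphi\|$, the phases for these two values differ, whatever the final actions, by an amount between $\|\alpha\|_\infty/(2\sqrt n)$ and $3\pi/2$ in absolute value.

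For independent copies $\Theta,\Theta'$ of a phase,
$$1-|\mathbb Ee^{\mathrm i\Theta}|^2=\mathbb E[1-\cos(\Theta-\Theta')].$$
Applying this conditionally shows that each factor of $\chi$ has modulus at most $1-c\|\alpha\|_\infty^2/n$. Thus $|\chi|\le\exp(-cn^{1/10})$ in this region.

Completing the square gives
$$\int_{\mathbb R^d}e^{-v^\top\Omega v/2}\,d\alpha=N_0e^{-\varphi^\top\Sigma\varphi/2},\qquad N_0=(2\pi)^{d/2}(\det K)^{-1/2}\ge C^{-d}.$$
As a function of $\alpha$, the integrand is proportional to a Gaussian density with covariance $K^{-1}\preceq CI$ and mean of norm at most $Cn^{1/24}$. Its relative mass outside the cube $\|\alpha\|_\infty\le n^{1/20}$ is at most $2d\exp(-cn^{1/10})$. Also $(C\sqrt n)^d=\exp(O(\log^3n))$, so the second region is negligible relative to $N_0$. We obtain $I(\varphi)=N_0(e^{-\varphi^\top\Sigma\varphi/2}+O(n^{-1/3}))$, and hence
$$\Big|\frac{I(\varphi)}{I(0)}-e^{-\varphi^\top\Sigma\varphi/2}\Big|\le Cn^{-1/3}\qquad\text{for }\|\varphi\|\le n^{1/24}. \tag{6}$$

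**4) Smoothing.** Let $G\sim\mathcal N(0,\Sigma)$, let $N$ be an independent standard Gaussian in $\mathbb R^q$, and put $\omega=n^{-1/(50q)}$. By (6) and Fourier inversion, the densities of $Y+\omega N$ and $G+\omega N$ differ uniformly by at most $Cn^{-1/3}\omega^{-q}$. Frequencies above $n^{1/24}$ contribute a superpolynomially small amount. Splitting at the ball of radius $1/\omega$ gives
$$\mathrm{TV}(Y+\omega N,G+\omega N)\le\mathbb P(\|G+\omega N\|>1/\omega)+Cn^{-1/3}\omega^{-2q}\le C\omega .$$
Consequently $\operatorname{dist}(Y,G)\le C\omega$.

**5) Passing to the filter family.** The filter family differs from the present one only in its initial laws. By Lemma 2(c), $m(\zeta)-m_t$ and $\Sigma-\Sigma_t$ are $O(1/n)$. For positive semidefinite matrices, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. Coupling through the same standard Gaussian therefore gives
$$\operatorname{dist}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le C\|\Sigma-\Sigma'\|^{1/2}. \tag{7}$$
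This proves the Gaussian approximation.

Finally, block $s$ of $\bar A$ changes by at most $C\theta^{s-r}$ between the two families. Lemma 2(a) gives, on $E_t$,
$$\|\pi^i_t-p^i_t\|_1\le C\sum_{s=r+1}^t\theta^{t-s}\big(L/\sqrt n+\theta^{s-r}\big)=\tilde O(n^{-1/2}).$$
This proves (2). ∎

## Appendix III: Proof of Theorem 2

Take $n\ge h^{-C}$, with $C$ large enough that Lemma 3 applies and
$$L\ge w,\quad n^{-1/(50q)}\le h,\quad n^{-1/3}<\delta,\quad q/n\le h,\quad |\mathcal G|^{w+1}/n\le\eta .$$
The last inequality makes the relabeling step possible. Put $j=w/2$, so that $\theta^j\le h$.

### 1) Two comparisons

*Comparison with the nominal family.* Consider $n$ chains that use the true kernels and pure prescriptions on the times $t-w,\dots,t$. Suppose the empirical distribution of their words is within $e$ of $a$. Then they can be coupled with the nominal family of $(\sigma_t,a)$ so that the laws of $(\xi_{t-j+1:t},\upsilon_t)$ have
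$$\text{average TV distance at most }e+2h. \tag{8}$$
Indeed, coupling the words costs $e$. Rounding the kernels costs at most $w\eta=h$. Changing the law at time $t-w$ costs at most $\theta^j\le h$.

*One-step comparison.* Fix any strategy. Suppose $\sigma_t$, $a$ and $m\in\mathcal F(Z_t)$ are $\mathcal H_t$-measurable and that, on $E_t$,
$$\|m-m_t\|\le q/n,\qquad \|\Sigma_t-\Sigma(\sigma_t,a)\|\le Cwh. \tag{9}$$
By Lemma 3 and (7), the conditional law of $\sqrt n(M_t-m)$ is within $C\sqrt{wh}\le Ch^{1/3}$ of the law of $\Gamma(\sigma_t,a)W$ in the metric $\operatorname{dist}$.

By Assumption 2(b) and Lemma 4, for $\mu,\mu'\in\mathcal F(Z_t)$,
$$|\Phi_t(\mu,\sigma_{t+1})-\Phi_t(\mu',\sigma_{t+1})|\le CT\min\{1,\sqrt n\|\mu-\mu'\|\}.$$
Since $M_t\in\mathcal F(Z_t)$, we have $\|M_t-[v]_{Z_t}\|\le2\|M_t-v\|$ for every $v$. The memory $\sigma_{t+1}$ is $\mathcal H_t$-measurable. Hence, on $E_t$,
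$$\Big|\mathbb E[\ell_t(M_t)+V_{t+1}(Z_{t+1},\sigma_{t+1})\mid\mathcal H_t]-Q_t(Z_t,\sigma_t,a,m)\Big|\le CTh^{1/3}. \tag{10}$$

### 2) Lower bound for every strategy

It suffices to consider a pure strategy. Let $\nu^w_t$ be the empirical distribution of its words $(\gamma^i_{t-w},\dots,\gamma^i_t)$. Put $a_t=\langle\nu^w_t\rangle$, and update $\sigma_t$ with these choices. Since $(\nu^w_t)^-=(\nu^w_{t-1})^+$, the first condition in (3) holds.

Apply (8) with $e=\eta\le h$, and then Lemma 2(b). The filter family satisfies
$$\mathrm{TV}(b,b(\sigma_t,a_t))\le3h,\qquad \|\Sigma_t-\Sigma(\sigma_t,a_t)\|\le Ch.$$
On $E_t$, (1) and (2) show that $m_t$ is a probability vector with marginal $Z_t$, and that $\mathrm{TV}(m_t,b)\le h$. Round each row of $nm_t$ to integers while preserving its integer sum. This gives $m\in\mathcal F(Z_t)$ with $\|m-m_t\|_1\le q/n\le h$.

Thus $(a_t,m)$ is admissible and satisfies (9). By (10), the definition of $V_t$, and $\mathbb P(E_t^c)\le1/n$,
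$$\mathbb E[\ell_t(M_t)+V_{t+1}(Z_{t+1},\sigma_{t+1})]\ge\mathbb EV_t(Z_t,\sigma_t)-CTh^{1/3}.$$
Summing over $t$ yields
$$J^*\ge\mathbb EV_1(Z_1,\sigma_1)-CT^2h^{1/3}. \tag{11}$$

### 3) Upper bound for $\hat{\mathbf g}$

Let $\tau$ be the first time with no admissible pair, or $T+1$ if there is none. Fix a history and a time $t<\tau$.

At most $4\eta wn=4hn$ controllers had a mismatched relabeling during the last $w$ steps. Every other controller has label $(\bar\gamma^i_{t-w},\dots,\bar\gamma^i_t)$. So (8) applies to the chains driven by $\bar\gamma$, with $e=4h+\eta\le5h$. In particular, $\mathrm{TV}(\bar\mu_t,b(\sigma_t,a_t))\le7h$. By (3),
$$\mathrm{TV}(\bar\mu_t,m^*_t)\le12h. \tag{12}$$

We next show that the corrections do not accumulate. Put
$$D_t=\operatorname{avg}_i\mathrm{TV}(p^i_t\otimes\gamma^i_t,\ \bar p^i_t\otimes\bar\gamma^i_t),$$
so that $D_t=0$ for $t\le0$. Both recursions use the same kernel. Therefore
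$$\operatorname{avg}_i\mathrm{TV}(p^i_t,\bar p^i_t)\le(1-\delta)D_{t-1}.$$
If (2) fails, this gives $D_t\le(1-\delta)D_{t-1}$.

If (2) holds, both $\pi^i_t\otimes\gamma^i_t$ and $\bar p^i_t\otimes\bar\gamma^i_t$ dominate $c^i$. Their TV distance is thus at most
$$1-\sum_{x,u}c^i(x,u)\le\mathrm{TV}(\pi^i_t,\bar p^i_t)+\sum_{x,u}(\bar p^i_t\otimes\bar\gamma^i_t)(x,u)\,(1-\kappa(x,u)).$$
The last sum averages to $\mathrm{TV}(\bar\mu_t,m^*_t)$. Using (2) twice and then (12),
$$D_t\le(1-\delta)D_{t-1}+n^{-1/3}+12h.$$
Hence $D_t\le13h/\delta$ along every history, for all $t<\tau$.

Now couple the reference chain of subsystem $i$ with the chain driven by $\bar\gamma^i$. Use a maximal coupling at time $t-j+1$. Keep the chains together until the reference chain takes an action different from $\bar\gamma^i_s(\xi^i_s)$.

The measure $\bar p^i_s\otimes\bar\gamma^i_s$ is supported on the graph of $\bar\gamma^i_s$. So the probability of a different action at time $s$, averaged over $i$, is at most $D_s$. The laws of $(\xi_{t-j+1:t},\upsilon_t)$ are therefore at average distance at most $(j+1)13h/\delta$. Together with (8) and Lemma 2(b), this gives
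$$\|\Sigma_t-\Sigma(\sigma_t,a_t)\|\le Cwh.$$

On $E_t\cap\{t<\tau\}$ we also have $m_t=m^*_t$, by (5). Thus (9) holds for the minimizing pair. Since $\{t<\tau\}\in\mathcal H_t$, (10) gives
$$\mathbb E\Big[\mathbb 1\{t<\tau\}\big(\ell_t(M_t)+V_{t+1}(Z_{t+1},\sigma_{t+1})-V_t(Z_t,\sigma_t)\big)\Big]\le CTh^{1/3}.$$
The cost incurred from time $\tau$ onward is at most $T-\tau+1=V_\tau(Z_\tau,\sigma_\tau)$. Summing over $t$ yields
$$J(\hat{\mathbf g})\le\mathbb EV_1(Z_1,\sigma_1)+CT^2h^{1/3}. \tag{13}$$
Combining (11), (13) and $J^*\le J(\hat{\mathbf g})$ proves both error bounds for $h=c\varepsilon^3$.

### 4) Complexity

There are at most $(n+1)^{q-1}$ values of $M_t$. For each of them, the law of $Z_{t+1}$ is obtained by $n$ convolutions on at most $(n+1)^{k-1}$ points. Each nearest point in (4) can be found by enumeration. The numbers of memories, elements of $\mathcal A$ and atoms of $W$ are at most $\exp(h^{-C})$. Each stage therefore takes at most $\exp(h^{-C})n^{2q}$ operations.

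During execution, forming $K$ takes $O(nL^2)$ operations, and solving the linear system takes $O(L^3)$. Relabeling, correcting and updating the marginals take $O(nL)$. The total is $O(n\log^4n)$ per step. ∎
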